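\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\def\up#1{^{(#1)}}
\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\calS{{\mathcal S}}
\def\calY{{\mathcal Y}}
\def\calZ{{\mathcal Z}}
\def\calC{{\mathcal C}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Anderson acceleration of alternating projections:\\ strong convergence for two subspaces, divergence for three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Anderson acceleration of alternating projections between two affine subspaces of a Hilbert space converges in norm whenever the unaccelerated method does, and to the same point. The result holds for every window size and restart schedule, for consistent and inconsistent constraints, and without safeguards or angle conditions. It follows from a general theorem on linear least-squares iterations that minimize over a search space, enlarge it by the current gradient, and then discard any part of it. As long as the objective does not increase, the error of such an iteration never exceeds $\sqrt2$ times the initial error, and residual extinction implies strong convergence. We also obtain rates that are independent of the dimension and of the memory. The proof uses a monotone spectral quantity derived from Moser's matrix for the geodesic flow on an ellipsoid. Finally, we construct three subspaces on which standard Anderson acceleration of cyclic projections, with window one, produces unbounded iterates.
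\end{abstract}

\section{Introduction}

Let $U$ and $W$ be closed affine subspaces of a real Hilbert space $H$, with $0\in U$ for convenience, and let $P_U$ and $P_W$ be the orthogonal projections onto them. The method of alternating projections iterates the map $T:=P_UP_W$ on $U$. Thao \cite{Thao} treats it as the Landweber iteration of a least-squares problem. If $V$ is the direction of $W$ and
\begin{equation}\label{Qw}
Q:=P_{V^\perp}|_U,\qquad w:=P_W0,
\end{equation}
then $u-P_Wu=Qu-w$ for $u\in U$, and $u-Tu$ is equal to the residual
$$r(u):=Q^*(Qu-w).$$
More generally, let $Q$ be any nonzero bounded linear operator from $U$ to a Hilbert space $\hat U$, let $w\in\hat U$, and let $M_{Q,w}$ be the set of minimizers of $\|Qu-w\|$. An iteration $(u\up n)_{n\geq0}$ should behave as follows, where limits are taken in norm.

\begin{property}\label{obj}~
\begin{enumerate}
\item[(i)] If $M_{Q,w}\neq\emptyset$, then $u\up n\to u^*:=P_{M_{Q,w}}u\up0$.
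\item[(ii)] If $M_{Q,w}=\emptyset$, then $\|u\up n\|\to\infty$.
\end{enumerate}
\end{property}

Alternating projections have this property \cite{BB94}. The question raised in \cite{Thao} is which accelerated methods retain it. That paper settles the Landweber and conjugate-gradient methods and names quasi-Newton methods as a next target. In its framework, residual extinction identifies the limit when there is one, but convergence has to be proved separately for each method. The difficulty is that a small residual is compatible with a large error when $\ran Q$ is not closed.

The standard quasi-Newton accelerator for fixed-point iterations is that of Anderson \cite{Anderson}. Put
$$\Phi_1(u):=\|Qu-w\|^2,\qquad\Phi_2(u):=\|r(u)\|^2.$$
Given $x\up0\in U$, relaxations $\alpha_n$, and windows satisfying $m_0=0$ and $0\leq m_{n+1}\leq m_n+1$, the method reads
\begin{equation}\label{AA}
u\up n=\argmin_{u\,\in\,\aff\{x\up{n-m_n},\dots,x\up n\}}\Phi_\sigma(u),\qquad
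x\up{n+1}=u\up n-\alpha_n r(u\up n).
\end{equation}
The choices $\sigma=1$ and $\sigma=2$ give the methods of type I and type II \cite{FS}. The usual algorithm has $\sigma=2$, $m_n=\min(m,n)$ and $\alpha_n=1$. A sliding window destroys the orthogonal polynomial structure behind the theory of conjugate gradients, and the extrapolation coefficients can be arbitrarily large. To our knowledge, even the boundedness of the iterates was unknown without a closed range or a safeguard.

We prove that \eqref{AA} satisfies Property \ref{obj} for every choice of windows, under the condition on $(\alpha_n)$ that \cite{Thao} uses for the Landweber iteration. For the usual algorithm applied to two subspaces with $M_{Q,w}\neq\emptyset$, we obtain in addition
\begin{equation}\label{headline}
\|u\up n-u^*\|\leq\sqrt2\,\|u\up0-u^*\|,\qquad
\|u\up n-Tu\up n\|\leq\frac{2\sqrt2}{n}\,\|u\up0-u^*\|.
\end{equation}
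The proof does not depend on how the memory is managed, and it applies to a much larger family of iterations. We then show that the number of subspaces matters: with three subspaces, the usual algorithm with $m=1$ can diverge.

Section \ref{sec:family} introduces the family of iterations. Section \ref{sec:core} proves the spectral inequalities that govern it. Section \ref{sec:conv} derives strong convergence and rates, and applies them to alternating projections. Section \ref{sec:three} contains the counterexample.

\section{A family of subspace iterations}\label{sec:family}

\subsection{Definition}

Fix $\sigma\in\{1,2\}$ and write $r\up n:=r(u\up n)$. We call $(u\up n)_{n\geq0}$ a \emph{subspace iteration of type $\sigma$} if there are affine subspaces $\calS_n\subset U$, with $\calS_0=\{u\up0\}$, such that for all $n\geq0$,
\begin{equation}\label{family}
u\up n=\argmin_{\calS_n}\Phi_\sigma,\qquad
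\calS_{n+1}\subset\calS_n+\Span\{r\up n\},\qquad
\Phi_\sigma(u\up{n+1})\leq\Phi_\sigma(u\up n).
\end{equation}
Each $\calS_n$ is finite dimensional and lies in $u\up0+\ran Q^*$, so the minimizer exists and is unique. No rule is imposed on the choice of $\calS_{n+1}$ inside the enlarged space.

We say that the iteration has \emph{sufficient decrease} with coefficients $\alpha_n\in[0,2/\|Q\|^2]$ if
\begin{equation}\label{suff}
\Phi_\sigma(u\up{n+1})\leq\Phi_\sigma(u\up n-\alpha_nr\up n),\qquad n\geq0.
\end{equation}
This implies the last condition of \eqref{family}; see \eqref{decrease} below. We then set
$$c_n:=\alpha_n(2-\alpha_n\|Q\|^2),\qquad t_n:=c_0+\dots+c_{n-1}.$$
The relaxation condition of \cite[Theorem 4.1]{Thao} is equivalent to $t_n\to\infty$.

\subsection{Standard methods as subspace iterations}

\paragraph{Anderson acceleration.} Take for $\calS_n$ the affine hull in \eqref{AA}. The inclusion in \eqref{family} follows from $m_{n+1}\leq m_n+1$, and \eqref{suff} follows from $x\up{n+1}\in\calS_{n+1}$. The same is true if arbitrary older points are permanently deleted from the window.

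\paragraph{Gradient methods.} Any gradient step that does not increase $\Phi_\sigma$ is obtained by taking for $\calS_{n+1}$ a single point. This covers Landweber iteration and steepest descent.

\paragraph{Line searches with momentum.} Let $p\up{-1}=0$ and $p\up n=-r\up n+\beta_np\up{n-1}$, with arbitrary real numbers $\beta_n$. Exact line search along $p\up n$ corresponds to $\calS_{n+1}=u\up n+\Span\{p\up n\}$. This covers conjugate gradients and conjugate residuals with any restarts.

\subsection{Reduction to minimum-norm points}\label{subsec:chain}

For $\sigma=1$, let $Y:=\overline{\ran Q}$, $C:=QQ^*|_Y$ and $y(u):=Qu-P_Yw$. For $\sigma=2$, let $Y:=(\ker Q)^\perp$, $C:=Q^*Q|_Y$ and $y(u):=r(u)$. In both cases $C$ is bounded, self-adjoint, positive and injective on $Y$. Moreover, $\Phi_\sigma(u)-\|y(u)\|^2$ is constant, $y(u)=0$ exactly on $M_{Q,w}$, and
$$y(u-\alpha r(u))=(I-\alpha C)\,y(u).$$
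Hence $y_n:=y(u\up n)$ and $\calY_n:=y(\calS_n)$ satisfy
\begin{equation}\label{chain}
\calY_0=\{y_0\},\quad y_n=P_{\calY_n}0,\quad
\calY_{n+1}\subset\calY_n+\Span\{Cy_n\},\quad\|y_{n+1}\|\leq\|y_n\|.
\end{equation}
Let $\nu_n$ be the spectral measure of $y_n$ with respect to $C$. It is carried by $(0,\|Q\|^2]$ and has total mass $E_n:=\|y_n\|^2$. Since $(1-\alpha_n\lambda)^2\leq1-c_n\lambda$ on this interval, \eqref{suff} gives
\begin{equation}\label{decrease}
E_{n+1}\leq E_n-c_n\int\lambda\,d\nu_n.
\end{equation}

\section{Control of the low end of the spectrum}\label{sec:core}

\subsection{Core result}

A subspace iteration could fail to converge only by moving mass toward $\lambda=0$. This section proves that it cannot do so. We write $a_+:=\max(a,0)$.

\begin{theorem}\label{theo:core}
Assume \eqref{chain}. For all $n\geq0$, $\theta>0$ and $s\geq1$,
\begin{align}
\int(1-\lambda/\theta)_+\,d\nu_n&\leq\nu_0\big((0,\theta)\big),\label{core-a}\\
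\int(\lambda^{-s}-\theta^{-s})_+\,d\nu_n&\leq s\int_{(0,\theta)}\lambda^{-s}\,d\nu_0.\label{core-b}
\end{align}
\end{theorem}

We may assume that $E_n>0$. Until Section \ref{subsec:infinite}, we also assume that $Y$ is finite dimensional.

\subsection{A monotone quantity}

Put $B:=C^{-1}$, $z_j:=B^{1/2}y_j$ and $\calZ_j:=B^{1/2}\calY_j$. Then $z_j$ minimizes $\langle Cz,z\rangle$ on $\calZ_j$, with minimum $E_j$. Therefore $Cz_j$ is orthogonal to the direction of $\calZ_j$. Moreover, $\calZ_{j+1}\subset\calZ_j+\Span\{Cz_j\}$.

For an affine subspace $\calZ$ and a number $E>0$, define
\begin{equation}\label{Lax}
L(\calZ,E):=P\,(B-E^{-1}z\otimes z)\,P,
\end{equation}
where $P$ projects onto the orthogonal complement of the direction of $\calZ$, $z$ is any point of $\calZ$, and $z\otimes z$ is the map $v\mapsto\langle v,z\rangle z$. The choice of $z$ is immaterial. By the Cauchy--Schwarz inequality, $L(\calZ,E)\geq0$ whenever $\calZ$ contains a point with $\langle Cz,z\rangle\leq E$.

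Let $F$ be a real function on the positive semidefinite operators on $Y$ such that
\begin{enumerate}
\item[(F1)] $F(G)$ is a nondecreasing function of the ordered eigenvalues of $G$;
\item[(F2)] $F$ is convex on every segment whose endpoints differ by an operator of rank one.
\end{enumerate}
For an orthogonal projection $P$, the operator $PGP$ has the same eigenvalues as $G^{1/2}PG^{1/2}\leq G$. Thus (F1) implies
\begin{equation}\label{compress}
F(PGP)\leq F(G).
\end{equation}

\begin{lemma}\label{lem:mono}
The quantity $\Lambda_j:=E_j\big(F(B)-F(L(\calZ_j,E_j))\big)$ is nonincreasing for $0\leq j\leq n$. Moreover, if $\Pi$ is the orthogonal projection onto $y_n^\perp$, then
\begin{equation}\label{ends}
E_n\big(F(B)-F(\Pi B\Pi)\big)\leq\Lambda_0=E_0\big(F(B)-F(B-E_0^{-1}z_0\otimes z_0)\big).
\end{equation}
\end{lemma}

\begin{proof}
We split the passage from $j$ to $j+1$ into three operations.

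\emph{Enlarging the space.} Let $\calZ^+:=\calZ_j+\Span\{Cz_j\}$. The vector $Cz_j$ is orthogonal to the direction of $\calZ_j$, and it lies in the kernel of $B-E_j^{-1}z_j\otimes z_j$. Therefore $L(\calZ^+,E_j)=L(\calZ_j,E_j)$.

\emph{Discarding part of it.} We have $\calZ_{j+1}\subset\calZ^+$. Using $z=z_{j+1}$ in \eqref{Lax} for both spaces, we see that $L(\calZ^+,E_j)$ is a compression of $L(\calZ_{j+1},E_j)$. The latter is positive semidefinite because $E_{j+1}\leq E_j$. By \eqref{compress},
$$F(L(\calZ_j,E_j))\leq F(L(\calZ_{j+1},E_j)).$$

\emph{Lowering the level.} Let $P$ be the projection associated with $\calZ_{j+1}$, and put
$$\varphi(t):=F(B)-F\big(P(B-t\,z_{j+1}\otimes z_{j+1})P\big),\qquad0\leq t\leq1/E_{j+1}.$$
This function is concave by (F2), and $\varphi(0)\geq0$ by \eqref{compress}. Hence $\varphi(t)/t$ is nonincreasing. Together with the previous step, this gives
$$\Lambda_{j+1}=E_{j+1}\,\varphi(1/E_{j+1})\leq E_j\,\varphi(1/E_j)\leq\Lambda_j.$$

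Finally, $L(\calZ_n,E_n)$ is a compression of $B-E_n^{-1}z_n\otimes z_n=B^{1/2}\Pi B^{1/2}$, which has the same eigenvalues as $\Pi B\Pi$. So the left-hand side of \eqref{ends} is at most $\Lambda_n$.
\end{proof}

For example, $F=\tr$ gives $\Lambda_j=\operatorname{dist}(0,\calZ_j)^2+E_j\tr((I-P)B)$, with $P$ associated with $\calZ_j$. The second term accounts for the displacement that the memory can still produce.

\subsection{A determinant inequality}

To prove \eqref{core-a}, let $g_i$ denote the eigenvalues of $G$ and take
$$F(G):=\prod_i\max(1,\theta g_i)=\max_X\det(\theta G_X).$$
Here $X$ ranges over the subspaces of $Y$, $G_X$ is the compression of $G$ to $X$, and the empty determinant is $1$. The equality follows from eigenvalue interlacing. Each determinant is affine in rank-one directions, so (F1) and (F2) hold.

Choose for $X$ the span of the eigenvectors of $B$ with eigenvalues greater than $1/\theta$. The formula for the determinant of a rank-one perturbation gives
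$$F(B-E_0^{-1}z_0\otimes z_0)\geq F(B)\big(1-\nu_0((0,\theta))/E_0\big).$$
Hence $\Lambda_0\leq F(B)\,\nu_0((0,\theta))$.

Next, let $G:=\max(I,\theta B)$, defined by functional calculus, and let $X:=y_n^\perp$. Since $G_X\geq I$ and $G_X\geq\theta B_X$, comparison of eigenvalues and Cramer's rule give
$$F(\Pi B\Pi)\leq\det G_X=\det G\;\frac{\langle G^{-1}y_n,y_n\rangle}{E_n}
=\frac{F(B)}{E_n}\int\min(1,\lambda/\theta)\,d\nu_n.$$
Inserting both estimates in \eqref{ends} and dividing by $F(B)$ yields \eqref{core-a}.

\subsection{A trace inequality}

To prove \eqref{core-b}, take $F(G):=\tr f(G)$ with $f(t):=(t^s-\theta^{-s})_+$. The function $f$ is convex and nondecreasing, and $f(0)=0$. By Jensen's inequality, $F(G)$ is the maximum of $\sum_if(\langle Gv_i,v_i\rangle)$ over orthonormal bases $(v_i)$. So (F1) and (F2) hold.

Let $(v_i)$ be an eigenbasis of $B$ with eigenvalues $b_i$, and let $f'$ be the left derivative of $f$. Then
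$$\Lambda_0\leq E_0\sum_i\Big(f(b_i)-f\big(b_i-\langle z_0,v_i\rangle^2/E_0\big)\Big)
\leq\sum_if'(b_i)\,b_i\langle y_0,v_i\rangle^2=s\int_{(0,\theta)}\lambda^{-s}d\nu_0.$$
Now let $(v_i)$ be an orthonormal basis of $y_n^\perp$ that diagonalizes $\Pi B\Pi$. Then
$$F(\Pi B\Pi)=\sum_if(\langle Bv_i,v_i\rangle)\leq\sum_i\langle f(B)v_i,v_i\rangle
=F(B)-\frac1{E_n}\int f(1/\lambda)\,d\nu_n.$$
Inequality \eqref{core-b} follows from \eqref{ends}.

\subsection{Passage to infinite dimension}\label{subsec:infinite}

We use Richter's theorem \cite{Richter,BT}: given a positive measure and finitely many real integrable functions, there is a finitely supported positive measure on the same space that gives them the same integrals.

By \eqref{chain}, every point of $\calY_j$ has the form $p(C)y_0$ with $\deg p\leq j$. Write $y_n=\pi(C)y_0$. Each inequality of Theorem \ref{theo:core} then has the form
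$$\int\phi\,\pi^2d\nu_0\leq\int\chi\,d\nu_0,\qquad0\leq\phi\leq\chi.$$
We may assume that $\chi$ is integrable, and then so is $\phi\pi^2$. Choose a finitely supported measure $\tilde\nu$ on $(0,\|Q\|^2]$ that agrees with $\nu_0$ on $1,\lambda,\dots,\lambda^{2n}$, on $\phi\pi^2$ and on $\chi$. The map $p(C)y_0\mapsto p\in L^2(\tilde\nu)$, for $\deg p\leq n$, is a well-defined linear isometry. It preserves \eqref{chain} up to index $n$, with $C$ replaced by multiplication by $\lambda$. The finite-dimensional inequality for $\tilde\nu$ is therefore the required inequality for $\nu_0$. This proves Theorem \ref{theo:core}.

\subsection{Prior work}

When $\calZ$ is a line, \eqref{Lax} is the matrix used by Moser \cite{Moser}. Its spectrum is constant along the tangent lines of a geodesic on an ellipsoid, which expresses Chasles' theorem on confocal quadrics. We have borrowed this matrix. What is added here is its use for subspaces of varying dimension, and the monotonicity of $\Lambda_j$ when information is discarded and the level is lowered.

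\section{Convergence of subspace iterations}\label{sec:conv}

Let $A:=Q^*Q$. When $M_{Q,w}\neq\emptyset$, put $e\up n:=u\up n-u^*$. This vector lies in $(\ker Q)^\perp$, and $y_n$ is $Qe\up n$ for $\sigma=1$ and $Ae\up n$ for $\sigma=2$. The spectral measure of $e\up n$ with respect to $A$ is therefore $\lambda^{-\sigma}d\nu_n$. Let $\Pi_\theta$ be the spectral projection of $A$ for the interval $(0,\theta)$.

\subsection{Strong convergence}

\begin{theorem}\label{theo:strong}
Let $(u\up n)_{n\geq0}$ be a subspace iteration of type $\sigma$.
\begin{enumerate}
\item[(i)] If $M_{Q,w}\neq\emptyset$, then $\|e\up n\|\leq\sqrt\sigma\,\|e\up0\|$ for all $n$. More precisely,
\begin{equation}\label{split}
\|e\up n\|^2\leq\sigma\|\Pi_\theta e\up0\|^2+\theta^{-\sigma}E_n,\qquad\theta>0.
\end{equation}
\item[(ii)] If $\liminf_n\|r\up n\|=0$, then Property \ref{obj} holds.
\item[(iii)] If the iteration has sufficient decrease and $t_n\to\infty$, then $r\up n\to0$, and Property \ref{obj} holds.
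\end{enumerate}
\end{theorem}

\begin{proof}
(i) Integrate $\lambda^{-\sigma}\leq(\lambda^{-\sigma}-\theta^{-\sigma})_++\theta^{-\sigma}$ against $\nu_n$, and apply \eqref{core-b} with $s=\sigma$. This gives \eqref{split}. The first bound follows as $\theta\to\infty$.

(ii) Since $\lambda/\theta\geq1-(1-\lambda/\theta)_+$, inequality \eqref{core-a} implies
\begin{equation}\label{moment}
\int\lambda\,d\nu_n\geq\theta\big(E_n-\nu_0((0,\theta))\big).
\end{equation}
Recall that $(E_n)$ is nonincreasing. For $\sigma=1$, the left-hand side of \eqref{moment} is $\|r\up n\|^2$. Thus $\lim E_n\leq\nu_0((0,\theta))$ for every $\theta>0$, and $E_n\to0$. For $\sigma=2$, the same conclusion is immediate from $E_n=\|r\up n\|^2$.

If $M_{Q,w}\neq\emptyset$, let $n\to\infty$ and then $\theta\to0$ in \eqref{split} to obtain $e\up n\to0$. If $\|u\up n\|$ does not tend to infinity, a subsequence has a weak limit $u$. Then $y(u)=0$, so $M_{Q,w}\neq\emptyset$.

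(iii) Put $D_n:=(E_n-\nu_0((0,\theta)))_+$. By \eqref{decrease}, \eqref{moment} and monotonicity of $E_n$, we have $D_{n+1}\leq e^{-\theta c_n}D_n$. Hence
$$E_n\leq\nu_0((0,\theta))+e^{-\theta t_n}E_0$$
for every $\theta>0$. It follows that $E_n\to0$, so $r\up n\to0$ and (ii) applies.
\end{proof}

Part (ii) supplies, for this whole family, the step from residual extinction to convergence that is missing from the framework of \cite{Thao}.

\subsection{Convergence rates}

The family achieves the orders of convergence of the Landweber iteration under source conditions of every order.

\begin{theorem}\label{theo:rates}
Consider a subspace iteration of type $\sigma$ with sufficient decrease. Assume that $M_{Q,w}\neq\emptyset$ and $e\up0=A^\mu v$ for some $\mu\geq0$, and put $s:=\sigma+2\mu$. Whenever $t_n>0$,
$$E_n\leq s\,(s/t_n)^{s}\,\|v\|^2,\qquad\|e\up n\|\leq\sqrt s\,(s/t_n)^{\mu}\,\|v\|.$$
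\end{theorem}

\begin{proof}
We may assume $E_n>0$. Letting $\theta\to\infty$ in \eqref{core-b} gives $\int\lambda^{-s}d\nu_j\leq K:=s\|v\|^2$ for all $j$. Put $\xi_j:=(E_j/K)^{1/s}$. H\"older's inequality gives $\int\lambda\,d\nu_j\geq\xi_jE_j$. By \eqref{decrease}, $\xi_{j+1}\leq\xi_je^{-c_j\xi_j/s}$, and hence $1/\xi_{j+1}\geq1/\xi_j+c_j/s$. Thus $\xi_n\leq s/t_n$, which is the first bound. The second follows from $\int\lambda^{-\sigma}d\nu_n\leq K^{\sigma/s}E_n^{1-\sigma/s}$.
\end{proof}

\subsection{Application to alternating projections}

Under \eqref{Qw}, the set $M_{Q,w}$ consists of the points of $U$ that are nearest to $W$, and $\|Q\|\leq1$. The choice $\alpha_n=1$ therefore gives $t_n\geq n$. The case $Q=0$ is trivial.

\begin{corollary}\label{corol:AP}
Apply \eqref{AA} to alternating projections between $U$ and $W$, with $\alpha_n=1$, either type $\sigma$, and any windows. Then $(u\up n)$ and $(x\up n)$ both satisfy Property \ref{obj}. If $M_{Q,w}\neq\emptyset$ and $n\geq1$, then \eqref{headline} holds for $\sigma=2$, while for $\sigma=1$,
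$$\|e\up n\|\leq\|e\up0\|,\qquad
\operatorname{dist}(u\up n,W)^2-\operatorname{dist}(U,W)^2\leq\|e\up0\|^2/n.$$
\end{corollary}

\begin{proof}
Apply Theorem \ref{theo:strong}, and Theorem \ref{theo:rates} with $\mu=0$. Note that $x\up{n+1}-u\up n=-r\up n\to0$.
\end{proof}

\subsection{Prior work}

Some members of the family were already understood. The error of conjugate gradients is monotone \cite{HS} and tends to zero without a closed range \cite{CM}. Convergence of steepest descent under the sole assumption $M_{Q,w}\neq\emptyset$ is described as a conjecture in \cite{Thao}. It follows from Theorem \ref{theo:strong}, but this special case is older; see \cite{Scherzer}. Anderson acceleration without truncation is essentially GMRES \cite{WN}, which is applied to projection methods in \cite{HCE}.

For finite windows, Toth and Kelley \cite{TK} prove linear convergence on affine strict contractions, and Lerman and Zhang \cite{LZ} determine when the contraction factor is strictly improved. For alternating projections, such results require a positive Friedrichs angle, and the bounds degenerate with that angle. The nonexpansive theory of \cite{ZOB} uses safeguards. Gao, Lu and Tian \cite{GLT} obtain strong convergence for ill-posed problems, including nonlinear ones, for a scheme whose deviations from Landweber steps are summable. Theorems \ref{theo:strong} and \ref{theo:rates} concern the unmodified algorithm. Their bounds for sliding windows appear to be new even in finite dimension.

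\section{Divergence for three subspaces}\label{sec:three}

Cyclic projections onto finitely many linear subspaces always converge in norm \cite{Halperin}. This section proves that Anderson acceleration can destroy that convergence.

\begin{theorem}\label{theo:div}
There are closed linear subspaces $U,V_1,V_2$ of a separable real Hilbert space, with intersection $\{0\}$, and a point $x\up0\in U$ with the following property. Let $T:=P_UP_{V_2}P_{V_1}|_U$ and $r(u):=u-Tu$. Then the sequence $(x\up n)$ generated by \eqref{AA} with $\sigma=2$, $m_n=\min(1,n)$ and $\alpha_n=1$ is unbounded.
\end{theorem}

We first find a plane in which the extrapolation coefficients are $2$-periodic with product greater than one. These coefficients amplify a component of the error that is almost invisible in the residual. We then repeat this event infinitely often by a gliding-hump construction.

\subsection{The recurrence for window one}

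A \emph{pair} $(T,x)$ consists of an initial point $x$ and a linear operator with $\|Tv\|<\|v\|$ for $v\neq0$. The residuals $q_n:=(I-T)x\up n$ and $r_n:=(I-T)u\up n$ satisfy $q_1=Tq_0$ and, for $n\geq1$,
\begin{equation}\label{AA1}
r_n=q_n+\beta_n(q_n-q_{n-1}),\qquad q_{n+1}=Tr_n,\qquad
\beta_n=\frac{\langle q_n,q_{n-1}-q_n\rangle}{\|q_n-q_{n-1}\|^2}.
\end{equation}
The norms $\|q_n\|$ decrease strictly until they vanish, so $\beta_n$ is defined as long as $q_{n-1}\neq0$. The following facts are immediate by induction.
\begin{enumerate}
\item[(a)] We have $x\up n=\pi_n(T)x$, where $\deg\pi_n\leq n$, $\pi_n(1)=1$, and $\pi_n(t)$ is divisible by $t^{\lceil n/2\rceil}$. Thus the component in a nilpotent summand of $T$ vanishes after a number of steps that depends only on that summand.
\item[(b)] If $q_{n-1}\neq0$, then $\beta_1,\dots,\beta_n$ depend smoothly on finitely many numbers $\langle T^iq_0,T^jq_0\rangle$. Appending an orthogonal summand with initial residual of norm $\delta$ changes them by $O(\delta^2)$. Also, $\|x\up n\|$ depends continuously on finitely many numbers $\langle T^ix,T^jx\rangle$.
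\item[(c)] The numbers $\Delta_n:=\pi_n'(1)-\pi_{n-1}'(1)$ satisfy $\Delta_1=1$ and $\Delta_{n+1}=1+\beta_n\Delta_n$.
\end{enumerate}

\subsection{Operators obtained from three subspaces}

Let $\calC$ be the class of operators $T$ on finite-dimensional real Hilbert spaces for which the symmetric part $R$ and the skew part $S$ of $I-T$ satisfy
$$0<R\leq\tfrac{21}{20}I,\qquad\|R^{-1/2}SR^{-1/2}\|\leq\tfrac1{20}.$$
This class is closed under orthogonal sums and contains every $T$ with $\|T\|\leq1/50$.

\begin{lemma}\label{lem:real}
If $T\in\calC$ acts on $U$, then $T=P_UP_{V_2}P_{V_1}|_U$ for some subspaces $V_1,V_2$ of $U\oplus U\oplus U$, where $U$ is identified with the first summand. In particular, $\|Tv\|<\|v\|$ for $v\neq0$.
\end{lemma}

\begin{proof}
Put $D:=\frac23R$ and $\Omega:=D(I-D)=\frac19R(6I-4R)>0$. Since $T-(I-D)^2=\frac19R(3I-4R)-S$, the operator $K:=\Omega^{-1/2}(T-(I-D)^2)\Omega^{-1/2}$ satisfies
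$$\|K\|\leq\sup_{0<t\leq21/20}\frac{|3-4t|}{6-4t}+\frac1{20}\sup_{0<t\leq21/20}\frac9{6-4t}=\frac23+\frac14<1.$$
Let $V_1$ and $V_2$ be the ranges of the isometries
$$G_1v:=\big((I-D)^{1/2}v,\;KD^{1/2}v,\;(I-K^*K)^{1/2}D^{1/2}v\big),\qquad
G_2v:=\big((I-D)^{1/2}v,\;D^{1/2}v,\;0\big).$$
Then
$$P_UP_{V_2}P_{V_1}|_U=(I-D)^{1/2}G_2^*G_1(I-D)^{1/2}=(I-D)^2+\Omega^{1/2}K\Omega^{1/2}=T.$$
A product of orthogonal projections preserves the norm of a vector only if it fixes that vector, and $I-T$ is injective.
\end{proof}

We regard complex spaces as real ones. From now on,
$$\psi:=1/40,\qquad l:=(1+\omega e^{i\psi})^{-1},$$
where $\omega>0$ is small.

\begin{lemma}\label{lem:nil}
Let $l'\in(0,1)$, or let $l'=l$ with $\omega$ sufficiently small. There are nilpotent complex-linear operators $T_N\in\calC$ and unit vectors $v_N$ such that $\|T_Nv_N-l'v_N\|\to0$.
\end{lemma}

\begin{proof}
Let $J_N$ be the backward shift on $\CC^N$ and put $T_N:=I-(I-J_N)^{1/40}$, which is nilpotent. The matrix $I-T_N$ is Toeplitz, with symbol $(1-e^{-it})^{1/40}$. The symbol has modulus at most $2^{1/40}<21/20$ and argument at most $\pi/80<\arctan(1/20)$ in absolute value, and it vanishes at only one point. Hence $T_N\in\calC$.

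As $\omega\to0$, we have $|1-l|\to0$ and $\arg(1-l)\to\psi<\pi/80$. So in both cases $1-l'=(1-\zeta)^{1/40}$ for some $|\zeta|<1$. Let $v_N$ be the normalization of $(1,\zeta,\dots,\zeta^{N-1})$. Then $\|J_Nv_N-\zeta v_N\|\to0$, and the claim follows from the absolute summability of the binomial series.
\end{proof}

\subsection{Periodic coefficients in a plane}

Let $T$ be multiplication by $l$ on $\CC$, and put $p:=\omega\cos\psi$ and $g:=\omega\sin\psi$. When $q_{n-1}$ and $q_n$ are linearly independent over $\RR$, define
$$v_n:=q_{n-1}/q_n-1,\qquad\tau_n:=-\re v_n/\im v_n.$$
Then \eqref{AA1} gives $\beta_n=\re v_n/|v_n|^2$ and $r_n=q_n/(1-i\tau_n)$. Hence
$$v_{n+1}=(1-i\tau_n)/l-1=(p+g\tau_n)+i\big(g-(1+p)\tau_n\big),$$
and therefore
\begin{equation}\label{plane}
\tau_{n+1}=h(\tau_n):=\frac{p+g\tau_n}{(1+p)\tau_n-g},\qquad
\beta_{n+1}=\frac{\tau_{n+1}^2}{(p+g\tau_n)(1+\tau_{n+1}^2)}.
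\end{equation}
The map $h$ is an involution of the interval $\mathcal I:=(g/(1+p),\infty)$. So if $\tau_n\in\mathcal I$, the coefficients $\beta_{n+1},\beta_{n+2},\dots$ are positive and $2$-periodic. The quantities
$$\Gamma:=\beta_{n+1}\beta_{n+2},\qquad
\gamma:=|q_{n+2}/q_n|=|l|^2\big((1+\tau_n^2)(1+\tau_{n+1}^2)\big)^{-1/2}<1$$
are continuous functions of $\tau_n$ and are invariant under $h$. If $\omega\to0$ and $\tau_n\to\tau>0$, then \eqref{plane} yields
\begin{equation}\label{limits}
\omega\beta_{n+2}\to\frac{\tau^2}{(1+\tau^2)\cos\psi},\qquad
\Gamma\to\frac{1+\tau\tan\psi}{1+\tau^2},\qquad\gamma\to\frac1{\sqrt{1+\tau^2}}.
\end{equation}
The limit of $\Gamma\gamma$ exceeds $1$ for all sufficiently small $\tau>0$.

We call a finite-dimensional pair \emph{unstable} if $T$ is the orthogonal sum of $l$ and a nilpotent operator, and if
\begin{equation}\label{unstable}
\tau_n\in\mathcal I,\qquad\Gamma\gamma>1,\qquad\Delta_{n+1}>0
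\end{equation}
for some $n$ so large that, by (a), the nilpotent components of $q_{n-1}$ and $q_n$ vanish. These are open conditions. They persist for all larger $n$, and (c) shows that $\Delta_n\to+\infty$.

\subsection{Existence of an unstable pair}

Let $f_0,f_1,f_2$ be the standard basis of $\RR^3$, and put
$$a_0:=10^6f_0,\qquad a_1:=100f_1+2f_2,\qquad a_2:=f_2.$$
Define the nilpotent operator $T_c$ by $a_0\mapsto a_1\mapsto a_2\mapsto0$. Its norm is less than $1/50$.

\begin{lemma}\label{lem:seed}
There is $\eta>0$ such that, for all sufficiently small $\omega$, the operator $l\oplus T_c$ with initial residual $q_0=(1,\;\omega\eta(T_c-I)^{-1}a_0)$ defines an unstable pair.
\end{lemma}

\begin{proof}
Put $c:=\cos\psi$ and write $[\xi,z]$ for the point $(1-(c+\xi)e^{i\psi},z)$ of $\CC\oplus\RR^3$. Its squared norm is $\sin^2\psi+\xi^2+\|z\|^2$.

First fix $\eta$ and let $\omega\to0$. Then $q_1\to[-c,0]$ and $(q_1-q_0)/\omega\to(-e^{i\psi},\eta a_0)$. With $s_j:=c/(1+\eta^2\|a_j\|^2)$, we obtain
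$$\omega\beta_1\to s_0,\qquad q_2\to[s_0-c,\;s_0\eta a_1],\qquad q_3\to[s_1-c,\;s_1\eta a_2].$$
As long as consecutive limits are distinct, the subsequent $q_n$ converge to points $[\xi_n,z_n]$ that obey \eqref{AA1} for the operator $1\oplus T_c$.

We follow this limit recurrence for small $\eta$, writing $\xi_n=c\eta^2(X_n+o(1))$ and $z_n=c\eta(Z_n+o(1))$. We have $(X_2,Z_2)=(-\|a_0\|^2,a_1)$ and $(X_3,Z_3)=(-\|a_1\|^2,a_2)$. Hence $\beta_3$ tends to
$$b:=\frac{\langle a_2,a_1-a_2\rangle}{\|a_1-a_2\|^2}=\frac1{10001},$$
which gives $X_4=b\|a_0\|^2-(1+b)\|a_1\|^2$ and $Z_4=-ba_2$. Next, $\beta_4$ tends to $-b/(1+b)$, so
$$X_5=\frac{X_4-b\|a_1\|^2}{1+b}\in(0,X_4).$$
By (a), $z_5=z_6=0$ exactly. Therefore
$$\beta_5=\frac{\xi_5(\xi_4-\xi_5)}{(\xi_4-\xi_5)^2+\|z_4\|^2}$$
is positive and of order $\eta^2$. It follows that $0<\xi_6<\xi_5=O(\eta^2)$ for small $\eta$, and that $\xi_7=0$.

Return to the limit $\omega\to0$ at fixed $\eta$. The complex component of $r_6$ tends to $1-ce^{i\psi}=-i\sin\psi\,e^{i\psi}$, and that of $q_6-r_6$ tends to $-\xi_6e^{i\psi}$. Thus
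$$\tau_6\to\tau:=\xi_6/\sin\psi>0.$$
Choose $\eta$ so small that the limit of $\Gamma\gamma$ in \eqref{limits} exceeds $1$. The first two conditions of \eqref{unstable} then hold for $n\geq6$ and small $\omega$.

It remains to check the third condition. By (c) and induction, $\omega\Delta_n\to\xi_n-\xi_{n-1}$ for $2\leq n\leq7$, where $\xi_1=-c$. In particular, $\omega\Delta_7\to-\tau\sin\psi$. Since $\Delta_9=1+\beta_8+\Gamma\Delta_7$, \eqref{limits} gives
$$\omega(\Delta_9-\Delta_7)\to\frac{\tau^2(\cos\psi+\tau\sin\psi)}{1+\tau^2}>0.$$
Periodicity implies $\Delta_{n+4}-\Delta_{n+2}=\Gamma(\Delta_{n+2}-\Delta_n)$ for $n\geq7$. As $\Gamma>1$, we conclude that $\Delta_{7+2j}\to+\infty$.
\end{proof}

\subsection{Amplification of a slow component}

\begin{lemma}\label{lem:amp}
Let $(T,x)$ be unstable and let $\epsilon,K>0$. For all sufficiently small $\lambda>0$, the pair $(T\oplus(1-\lambda),\,x\oplus\epsilon)$ has an iterate whose last coordinate exceeds $K\epsilon$ in absolute value.
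\end{lemma}

\begin{proof}
Write the last coordinate of $x\up n$ as $\epsilon\rho_n$. Suppose that $|\rho_n|\leq K$ for all $n$, along a sequence $\lambda\to0$. The last coordinate of every residual $q_n$ is then $O(\lambda)$. The numbers $d_n:=(\rho_{n-1}-\rho_n)/\lambda$ satisfy
\begin{equation}\label{slow}
d_{n+1}=(1-\lambda)\beta_nd_n+\rho_n.
\end{equation}
By (b) and (c), $d_n\to\Delta_n$ for each fixed $n$, where $\Delta_n$ refers to the original pair.

Choose $\gamma_1<\gamma$ and $\Gamma_1<\Gamma_2<\Gamma$ with $\Gamma_1\gamma_1>1$. Let $n_1$ be a large index in the periodic regime, independent of $\lambda$, and let $J:=\lceil\log(1/\lambda)/\log\Gamma_1\rceil$. Then $\lambda\gamma_1^{-J}\leq\Gamma_1(\Gamma_1\gamma_1)^{-J}\to0$.

We claim that the coefficients stay within $o(1)$ of their periodic values for $n_1\leq n\leq n_1+2J$. Let $\hat q_n$ be the complex component of $q_n$, and compute $v_n$ and $\tau_n$ from these components. The nilpotent components vanish by (a). Near the periodic orbit, \eqref{AA1} gives
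$$\beta_n=\re v_n/|v_n|^2+O(\lambda^2/|\hat q_n|^2).$$
Consequently, $v_{n+1}=(1-i\tau_n)/l-1+O(\lambda^2/|\hat q_n|^2)$. Since $h$ is an involution,
$$\tau_{n+2}=\tau_n+O(\lambda^2/|\hat q_n|^2),\qquad|\hat q_{n+2}|\geq\gamma_1|\hat q_n|$$
as long as the state is near the orbit and $\lambda/|\hat q_n|$ is small. The state at time $n_1$ is within $o(1)$ of the orbit, and the errors accumulated over at most $J$ double steps are $O(\lambda^2\gamma_1^{-2J})=o(1)$. The claim follows by induction.

In this range, \eqref{slow} gives $d_{n+2}\geq\Gamma_2d_n-C_0K$ whenever $d_n>0$, where $C_0$ depends only on the periodic coefficients. Since $\Delta_n\to+\infty$, we may take $n_1$ so that
$$\Delta_{n_1}>\max\big(2K,\;C_0K/(\Gamma_2-\Gamma_1)\big).$$
Then, for small $\lambda$, we obtain $\lambda d_{n_1+2J}\geq\lambda\Gamma_1^Jd_{n_1}>2K$. This contradicts $|\rho_n|\leq K$.
\end{proof}

\subsection{Repeating the amplification}

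\begin{lemma}\label{lem:glue}
Let $T\in\calC$ be nilpotent, let $x\neq0$, and let $\epsilon,K>0$. There are a nilpotent $T'\in\calC$ and a vector $x'$ with $\|x'\|\leq\epsilon$ such that $(T\oplus T',x\oplus x')$ has an iterate of norm greater than $K$.
\end{lemma}

\begin{proof}
By (a), the pair $(T,x)$ has a first index $k\geq1$ with $q_k=0$. Then $\beta_k=0$. Take the unstable pair of Lemma \ref{lem:seed}, with $\omega$ so small that $\pi_k(l)\neq0$ and Lemma \ref{lem:nil} applies. Denote its initial residual by $q^\circ$.

Extend $T_c$ by new orthonormal vectors $f_{-1},\dots,f_{-k}$, with $T_cf_{-j}:=f_{-j+1}/100$. The extension is nilpotent and still has norm less than $1/50$. The operator $\pi_k(T_c)$ is $T_c^j$, for some $j\leq k$, times an invertible polynomial in $T_c$. Its range therefore contains $f_0,f_1,f_2$. Hence, with $T^\circ:=l\oplus T_c$, there is a vector $z$ such that
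$$\pi_k(T^\circ)(I-T^\circ)z=q^\circ.$$

Consider the pair $(T\oplus T^\circ,x\oplus\delta z)$ as $\delta\to0$. By (b), its coefficients $\beta_1,\dots,\beta_k$ differ from those of $(T,x)$ by $O(\delta^2)$. In particular, $\beta_k=O(\delta^2)$, and the first component of $q_k$ is $O(\delta^2)$. It follows that
$$q_k/\delta\to0\oplus q^\circ,\qquad q_{k+1}/\delta\to0\oplus T^\circ q^\circ,\qquad\Delta_{k+1}\to1.$$
The recurrence \eqref{AA1} is homogeneous, and it is continuous when consecutive residuals are distinct. So, after rescaling, any fixed number of steps following time $k$ converge to the steps of the pair in Lemma \ref{lem:seed}. Choose an index at which that pair satisfies \eqref{unstable}, large enough for all nilpotent components to have vanished. Since \eqref{unstable} is open, the new pair is unstable for small $\delta$. Fix such a $\delta$ with $\|\delta z\|\leq\epsilon/2$.

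By Lemma \ref{lem:amp}, we can append a scalar block $1-\lambda$ with initial value $\epsilon/2$ so that some iterate has norm greater than $K$. Finally, replace the two scalar blocks $l$ and $1-\lambda$ by the nilpotent operators of Lemma \ref{lem:nil}, and replace each scalar initial value by the same multiple of $v_N$. This preserves the initial norm. As $N\to\infty$, the inner products appearing in (b) converge to their previous values. The strict inequality therefore persists for large $N$, and all the appended blocks are now nilpotent members of $\calC$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:div}]
Start with $T=0$ on $\RR$ and $x=1$, and apply Lemma \ref{lem:glue} repeatedly. After stage $j$, the finite pair constructed so far has an iterate with $\|x\up{n_j}\|>j$. By (b), there is $\epsilon_j>0$ such that this inequality survives appending any further pair whose initial vector has norm at most $\epsilon_j$. At stage $i$, require the new initial vector to have norm at most $2^{-i}\min(1,\epsilon_1,\dots,\epsilon_{i-1})$.

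The orthogonal sum of all blocks then has a square-summable initial vector and satisfies $\|x\up{n_j}\|>j$ for every $j$. Apply Lemma \ref{lem:real} to each block and take orthogonal sums of the resulting subspaces. Their intersection is $\{0\}$ because $T$ has no nonzero fixed vector.
\end{proof}

\subsection{Comparison with prior work}

Anderson acceleration is known to fail on certain nonlinear maps \cite{MJ,QLD}. The map in Theorem \ref{theo:div} is linear, the initialization is the standard one, and the residual norms decrease at every step. Oscillating coefficients for window one were studied in \cite{DH}; here their effect on the error is unbounded.

Infinite dimension is necessary for divergence, by \cite{TK}. The finite stages of the construction nevertheless show that no constant can replace $\sqrt2$ in \eqref{headline} uniformly over three subspaces of Euclidean spaces.

Symmetrizing the sweep removes the difficulty. A forward sweep followed by a backward sweep through any finite number of affine subspaces has a positive semidefinite linear part $G\leq I$. If the sweep has a fixed point $\bar u$, then Section \ref{sec:conv} applies with $Q=(I-G)^{1/2}$ and $w=Q\bar u$.

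\section{Conclusion}

For linear least squares in Hilbert space, no rule for discarding memory can destabilize a subspace iteration. The error stays within a universal multiple of its initial value, and residual extinction implies Property \ref{obj}. Anderson acceleration of alternating projections between two affine subspaces therefore needs neither a safeguard nor an angle condition. For cyclic projections onto three subspaces, the same algorithm can diverge.

The counterexample concerns window one, and we have not extended it to larger fixed windows. We also do not know whether the constant $\sqrt2$ is optimal, and stopping rules for noisy data are not addressed here.

\end{document}
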